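# A Short Proof of Nonconvergence to Normally Hyperbolic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Theorem 9.1 of Benaïm's *Dynamics of stochastic approximation algorithms*: a Robbins-Monro algorithm with nondegenerate noise almost surely does not converge to a normally hyperbolic repelling set. The proof rests on one pathwise inequality and uses no Lyapunov function or stopping time. It shows that the Hölder conditions and the rate conditions on the step sizes are unnecessary. A direct proof of both parts of the limit set theorem is also included.

## 1 Introduction

A Robbins-Monro algorithm is a random sequence in $\mathbb R^m$ satisfying

$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\tag{1}$$

where $F$ is a vector field, $\{\gamma_n\}$ is a sequence of small steps and $\{U_n\}$ is a martingale difference sequence. Two theorems in the notes of Benaïm (1999) describe where such a sequence can end up. The *limit set theorem* (Theorem 5.7), taken from Benaïm (1996) and Benaïm and Hirsch (1996), identifies the candidates as the internally chain transitive sets of $\dot x=F(x)$. The *nonconvergence theorem* (Theorem 9.1) excludes those lying in a normally repelling manifold. The second is new in the notes and has their longest proof. We take it as the main theorem.

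For equilibria, nonconvergence goes back to Pemantle (1990) and Brandière and Duflo (1996), and for periodic orbits to Benaïm and Hirsch (1995). Benaïm's proof of the general case smooths the unstable bundle, builds a tubular neighborhood, and averages a distance along the flow to obtain a Lyapunov function. It then applies one of two submartingale lemmas, depending on whether $\sum\gamma_n^2$ is finite, and concludes with the limit set theorem.

Raimond and Tarrès (2023, Theorem 2.3.1), following Tarrès (2000), use the same Lyapunov function with a sharper probabilistic argument. They assume $C^{1+\alpha}$ regularity with $\alpha>1/2$ and $\sum\gamma_n^2<\infty$, and they allow remainder terms which we do not consider. The work closest to ours is Benaïm and Faure (2012). They treat $C^1$ manifolds by comparing the process with the flow over time windows of fixed length. Their proof keeps the smoothed bundle and Lemma 9.3 of the notes, and it needs an approximation of the law of the rescaled noise. For algorithms they obtain this when $\gamma_n=1/n$ and the noise covariance is a continuous function of $x_n$. Qiu, Ma, Milzarek and Zhang (2026) treat equilibria under hypotheses of another kind, including an absolutely continuous initial law.

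Our proof works with the Euclidean distance $V$ to the manifold. Over a window $[n,N]$ we follow one orbit on the manifold and carry one normal vector along it. This gives

$$\tfrac12V(x_n)+M_n\le \tfrac14V(x_N)+\text{negligible terms},$$

where $M_n$ is a weighted sum of the noise in the window. Now take expectations on the event that the process is trapped. The inequality first shows that $V(x_n)$ is negligible compared with the noise. Used again, it shows that $M_n$ is negligible too. This contradicts the lower bound on the variance of the noise unless the event is null.

Several ingredients are borrowed. Time windows belong to the ODE method and are used for this problem by Benaïm and Faure. Solving an unstable equation backward, so that a trapped state is tied to the future noise, is the approach of Brandière and Duflo. Lévy's zero-one law also ends the arguments of Benaïm (1999) and Benaïm and Faure. What appears to be new is the inequality above and the way it is used twice.

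### 1.1 Outline of Contents

Section 2 states and proves the nonconvergence theorem. No result of the notes is used.

Section 3, which is independent of Section 2, proves the limit set theorem, including the converse that the notes state without proof. For the direct half a very short argument is already known, and we claim no essential improvement on it.

## 2 Nonconvergence to Normally Hyperbolic Sets

The data of this section are

- a $C^1$ vector field $F$ on $\mathbb R^m$ with flow $\Phi$;
- an embedded $C^1$ submanifold $S\subset\mathbb R^m$ of dimension less than $m$;
- a nonempty compact invariant set $\Gamma\subset S$.

The manifold is *locally invariant*: for some neighborhood $\mathcal U$ of $\Gamma$ and some $t_0>0$, we have $\Phi_t(\mathcal U\cap S)\subset S$ when $|t|\le t_0$. Over $\Gamma$ there is a continuous splitting $\mathbb R^m=T_pS\oplus E^u_p$ such that $D\Phi_t(p)E^u_p=E^u_{\Phi_t(p)}$ and, for some $C,\lambda>0$,

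$$\|D\Phi_t(p)w\|\ge Ce^{\lambda t}\|w\|\qquad(p\in\Gamma,\ w\in E^u_p,\ t\ge0).\tag{2}$$

The sequences $\{x_n\}$ and $\{U_n\}$ satisfy (1), are adapted to a filtration $\{\mathcal F_n\}$, and $E(U_{n+1}|\mathcal F_n)=0$.

**Theorem 2.1** *Assume:*

**(i)** *$\sup_nE\|U_n\|^q<\infty$ for some $q>2$.*

**(ii)** *The $\gamma_n$ are deterministic and nonnegative, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.*

**(iii)** *For some neighborhood $\mathcal N$ of $\Gamma$, some $b>0$, and all $n$ and $v\in\mathbb R^m$,*
$$E(\langle U_{n+1},v\rangle^2|\mathcal F_n)\ge b^2\|v\|^2\,\mathbf 1_{\{x_n\in\mathcal N\}}.$$

*Then $\Gamma$ has a neighborhood $W$ such that, almost surely, $x_n\notin W$ for infinitely many $n$. In particular*
$$P\Big(\lim_{n\to\infty}d(x_n,\Gamma)=0\Big)=0.$$

**Remark 2.2** This contains Theorem 9.1 of Benaïm (1999). There the noise is bounded, which gives (i), and (ii) is a standing assumption. The excitation hypothesis there is $E(\langle U_{n+1},v\rangle^+|\mathcal F_n)\ge b\mathbf 1_{\{x_n\in\mathcal N\}}$ for unit vectors $v$, which gives (iii) by Jensen's inequality. We do not need the remaining hypotheses: that $F$ and $S$ are $C^{1+\alpha}$, that $\sum e^{-c/\gamma_n}<\infty$ for all $c>0$, and that $\gamma_{n+1}^\alpha/(\sum_{i>n}\gamma_i^2)^{1/2}\to0$.

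### 2.1 Proof of Theorem 2.1

Set $V(x)=d(x,S)$. A *modulus* is a bounded nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(\rho)\to0$ as $\rho\to0$. A vector is *normal at* $p\in S$ if it is orthogonal to $T_pS$. A star denotes transposition.

#### Transport of a normal vector

An embedded submanifold is locally closed. We can therefore fix $\rho_0>0$ such that
$$\Sigma=\{p\in S:d(p,\Gamma)\le\rho_0\}$$
is compact.

**Lemma 2.3** *There exist $T,r>0$ and a modulus $\omega_0$ with the following properties.*

**(i)** *For $d(x,\Gamma)\le r$ one can write $x=p(x)+V(x)v(x)$, where $p(x)\in S$, $v(x)$ is a unit normal at $p(x)$, and both are Borel functions of $x$.*

**(ii)** *For such $x$ and $0\le t\le T+1$, the point $p(t,x)=\Phi_t(p(x))$ lies in $\Sigma$ and the vector*
$$v(t,x)=\big(D\Phi_t(p(x))^*\big)^{-1}v(x)$$
*is normal at $p(t,x)$. If $T\le t\le T+1$ then $\|v(t,x)\|\le1/4$.*

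**(iii)** *If $v$ is normal at $p\in\Sigma$, then for all $y\in\mathbb R^m$*
$$\langle v,y-p\rangle\le\|v\|\big(V(y)+\|y-p\|\,\omega_0(\|y-p\|)\big).$$

**Proof** Over any bounded time interval, the orbit of every $p\in S$ close enough to $\Gamma$ stays in $\mathcal U$ and within $\rho_0$ of $\Gamma$. By repeated use of local invariance it stays in $\Sigma$. For these $p$ and $t$, it follows that $D\Phi_t(p)$ maps $T_pS$ onto $T_{\Phi_t(p)}S$. So if $v$ is a unit normal at $p$, then $v_t=(D\Phi_t(p)^*)^{-1}v$ is normal at $\Phi_t(p)$.

Suppose $p\in\Gamma$, and let $w$ be the $E^u$ component of $v_t$ in the splitting at $\Phi_t(p)$. The splitting is continuous on a compact set, so $\|w\|\le C_1\|v_t\|$ for a constant $C_1$. By (2),
$$\|v_t\|^2=\langle v_t,w\rangle=\langle v,D\Phi_t(p)^{-1}w\rangle\le C_1C^{-1}e^{-\lambda t}\|v_t\|.$$
Choose $T>0$ with $C_1C^{-1}e^{-\lambda T}<1/4$. The triples $(t,p,v)$ with $t\in[T,T+1]$, $p\in\Sigma$, $v$ a unit normal at $p$ and $\|v_t\|\ge1/4$ form a compact set, in which no $p$ belongs to $\Gamma$. Hence the assertions of (ii) hold for all unit normals at points of $S$ within $2r$ of $\Gamma$, for some $0<r\le\rho_0/2$.

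Let $d(x,\Gamma)\le r$. Every $z\in S$ with $\|x-z\|\le d(x,\Gamma)$ lies within $2r$ of $\Gamma$, hence in the compact set $\Sigma$. So $x$ has a nearest point $p\in S$, this point is within $2r$ of $\Gamma$, and $x-p$ is normal at $p$. Thus $x=p+V(x)v$ for a unit normal $v$, which is arbitrary when $V(x)=0$. These triples $(x,p,v)$ form a compact set, so the lexicographically least $(p,v)$ is a Borel function of $x$. This proves (i) and (ii).

Near each point of the compact set $\Sigma$, the manifold $S$ is a $C^1$ graph. Hence there is a modulus $\omega_1$ such that
$$\langle v,z-p\rangle\le\|z-p\|\,\omega_1(\|z-p\|)$$
for all $p\in\Sigma$, $z\in S$ and unit normals $v$ at $p$. If moreover $\|y-z\|\le\|y-p\|$, then
$$\langle v,y-p\rangle\le\|y-z\|+2\|y-p\|\,\omega_1(2\|y-p\|).$$
Taking the infimum over these $z$ gives (iii). **QED**

The vector $v(t,x)$ solves the adjoint equation
$$\frac{d}{dt}v(t,x)=-DF(p(t,x))^*v(t,x).\tag{3}$$
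With $\kappa=\exp(-(T+1)\max_\Sigma\|DF\|)$ we therefore have
$$\kappa\le\|v(t,x)\|\le1/\kappa\qquad(0\le t\le T+1).\tag{4}$$
For $d(x,\Gamma)>r$ we set $v(t,x)=0$.

#### The inequality over one window

After discarding finitely many indices we may assume that $\gamma_n\le1$ for all $n$. Put $\tau_n=\sum_{i\le n}\gamma_i$, and let $N=N(n)$ be the first index with $\tau_N\ge\tau_n+T$. Then $\tau_N-\tau_n\in[T,T+1]$. Define
$$s_n=\Big(\sum_{i=n}^{N-1}\gamma_{i+1}^2\Big)^{1/2},\qquad \Delta_n=s_n+\max_{n<k\le N}\Big\|\sum_{i=n}^{k-1}\gamma_{i+1}U_{i+1}\Big\|.$$
Since $0<s_n^2\le(T+1)\sup_{i>n}\gamma_i$, we have $s_n\to0$. Finally let
$$M_n=\sum_{i=n}^{N-1}\gamma_{i+1}\langle v_{i+1},U_{i+1}\rangle,\qquad\text{where } v_i=v(\tau_i-\tau_n,x_n).$$
All the vectors $v_n,\dots,v_N$ attached to this window are $\mathcal F_n$-measurable.

**Proposition 2.4** *There exist a modulus $\omega$ and a neighborhood $W=\{x:d(x,\Gamma)\le r'\}\subset\mathcal N$, with $0<r'\le r$, such that for every $n$*
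$$\tfrac12V(x_n)+M_n\le\tfrac14V(x_N)+\Delta_n\,\omega(\Delta_n)\tag{5}$$
*whenever $x_n,\dots,x_N\in W$.*

**Proof** Fix a closed ball $B$ containing all points within $\rho_0$ of $\Gamma$. Let $L=\max_B\|DF\|$ and let $\omega_F$ be the modulus of continuity of $DF$ on $B$. All constants and moduli below are deterministic and independent of $n$.

Suppose that $x_n,\dots,x_N$ are within $r$ of $\Gamma$. Put
$$p_i=p(\tau_i-\tau_n,x_n),\qquad e_i=x_i-p_i,\qquad R=\max(V(x_n),\Delta_n).$$
Since $p_{i+1}-p_i=\gamma_{i+1}F(p_i)+O(\gamma_{i+1}^2)$,
$$e_{i+1}-e_i=\gamma_{i+1}\big(F(x_i)-F(p_i)+U_{i+1}\big)+O(\gamma_{i+1}^2).\tag{6}$$
Summing, and using $\|e_n\|=V(x_n)$ and $s_n^2=O(s_n)$, we get
$$\|e_k\|\le O(R)+L\sum_{i=n}^{k-1}\gamma_{i+1}\|e_i\|.$$
Gronwall's inequality gives $\|e_k\|\le C_2R$ for $n\le k\le N$. We may take $C_2\ge\max_B\|F\|$.

Let $\omega_2(\rho)=\min(\rho,1)+\omega_F(C_2\rho)$. Then
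$$F(x_i)-F(p_i)=DF(p_i)e_i+O(R\,\omega_2(R)).$$
Also, by (3), (4) and $\gamma_{i+1}\le\min(R,1)$,
$$v_{i+1}-v_i=-\gamma_{i+1}\big(DF(p_i)^*v_{i+1}+O(\omega_2(R))\big).$$
Insert these two expansions and (6) into the identity
$$\langle v_{i+1},e_{i+1}\rangle-\langle v_i,e_i\rangle=\langle v_{i+1},e_{i+1}-e_i\rangle+\langle v_{i+1}-v_i,e_i\rangle.$$
The terms containing $DF(p_i)$ cancel, and the right side becomes
$$\gamma_{i+1}\langle v_{i+1},U_{i+1}\rangle+O\big(\gamma_{i+1}R\,\omega_2(R)+\gamma_{i+1}^2\big).$$
We have $\langle v_n,e_n\rangle=V(x_n)$ and $s_n^2=O(R\min(R,1))$. Summing over the window therefore gives
$$\langle v_N,e_N\rangle=V(x_n)+M_n+O(R\,\omega_2(R)).$$
On the other hand, Lemma 2.3 (ii) and (iii) give $\langle v_N,e_N\rangle\le\frac14V(x_N)+C_2R\,\omega_0(C_2R)$. Hence, for some modulus $\omega$,
$$V(x_n)+M_n\le\tfrac14V(x_N)+R\,\omega(R).$$

Choose $r'\le r$ so small that $W\subset\mathcal N$ and $\omega(r')\le1/2$. If $x_n\in W$ then $V(x_n)\le r'$, so $R\,\omega(R)\le\frac12V(x_n)+\Delta_n\omega(\Delta_n)$. This yields (5). **QED**

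#### Probabilistic Estimates

We use two classical facts (see Hall and Heyde, 1980, Chapter 2). Here $\|\cdot\|_q$ is the norm of $L^q(P)$.

- *Burkholder's inequality*, combined with Minkowski's: for $q\ge2$ and martingale differences $\xi_i$ in $\mathbb R^m$,
$$\Big\|\max_k\big\|\textstyle\sum_{i\le k}\xi_i\big\|\Big\|_q\le C_{q,m}\Big(\sum_i\|\xi_i\|_q^2\Big)^{1/2}.$$
- *Lévy's zero-one law*: if $A\in\sigma(\bigcup_n\mathcal F_n)$, then $P(A|\mathcal F_n)\to\mathbf 1_A$ almost surely and in $L^2$.

The first, with assumption (i) and (4), gives
$$\|M_n\|_q+\|\Delta_n\|_q=O(s_n).\tag{7}$$

Fix $n_0$ and let $A=\{x_k\in W\text{ for all }k\ge n_0\}$. It suffices to prove that $P(A)=0$. For $n\ge n_0$ put
$$\pi_n=P(A|\mathcal F_n),\qquad \bar s_n=\max_{k\ge n}s_k.$$
By (7), $\Delta_n\to0$ in probability. Thus $\omega(\Delta_n)\to0$ in $L^2$, because $\omega$ is bounded. Also $\mathbf 1_A-\pi_n\to0$ in $L^2$. The Cauchy-Schwarz inequality and (7) now give
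$$E(\Delta_n\omega(\Delta_n))=o(s_n),\qquad E|(\mathbf 1_A-\pi_n)M_n|=o(s_n).\tag{8}$$
Since $E(M_n|\mathcal F_n)=0$, we have $E(\pi_nM_n)=0$, and so
$$E(\mathbf 1_AM_n)=o(s_n).\tag{9}$$

**Step 1** *On $A$ the distance to $S$ is negligible.* Let $D_n=\sup_{k\ge n}E(\mathbf 1_AV(x_k))$, which is at most $r'$. Write (5) for the window starting at $k$, integrate over $A$, and take the supremum over $k\ge n$. By (8) and (9),
$$\tfrac12D_n\le\tfrac14D_n+o(\bar s_n).$$
Hence $D_n=o(\bar s_n)$.

**Step 2** *On $A$ the noise is negligible.* Since $V\ge0$, inequality (5) also gives
$$E(\mathbf 1_AM_n^+)\le\tfrac14D_n+E(\Delta_n\omega(\Delta_n))=o(\bar s_n).$$
From $|M_n|=2M_n^+-M_n$ and (9) we get $E(\mathbf 1_A|M_n|)=o(\bar s_n)$. By (8), the variables $\pi_nM_n/\bar s_n$ then tend to $0$ in $L^1$. They are bounded in $L^q$ with $q>2$, so by Hölder's inequality they tend to $0$ in $L^2$:
$$E(\pi_n^2M_n^2)=o(\bar s_n^2).\tag{10}$$

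**Step 3** *Conclusion.* Assumption (iii) is a lower bound on a conditional covariance matrix, so at time $i\ge n$ it applies to the $\mathcal F_n$-measurable vector $\pi_nv_{i+1}$. By orthogonality of martingale differences and (4),
$$E(\pi_n^2M_n^2)\ge b^2\sum_{i=n}^{N-1}\gamma_{i+1}^2\,E\big(\pi_n^2\|v_{i+1}\|^2\mathbf 1_{\{x_i\in\mathcal N\}}\big)\ge b^2\kappa^2s_n^2\,E(\pi_n^2\mathbf 1_A).$$
The last expectation tends to $P(A)$. Because $s_n$ is positive and tends to $0$, we have $s_n=\bar s_n$ for infinitely many $n$. Comparing with (10) along these indices gives $P(A)=0$. **QED**

**Remark 2.5** The following comparison explains why no Hölder condition appears. Suppose the steps in a window are all of order $\gamma$, so that $s_n$ is of order $\gamma^{1/2}$. Expanding a $C^{1+\alpha}$ function at every step accumulates an error of order $\gamma^\alpha$, which is negligible against $s_n$ only if $\alpha>1/2$. The same restriction is visible in the proof in the notes, where a term $O(\gamma_{n+1}^{1+2\alpha})$ must be absorbed by $\gamma_{n+1}^2$. In Proposition 2.4 the manifold is replaced by its tangent space only once per window, at a cost $o(R)$.

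## 3 The Limit Set Theorem

Now let $\Phi$ be a semiflow on a metric space $(M,d)$. For a function $X:\mathbb R_+\to M$, consider the property
$$\lim_{t\to\infty}\ \sup_{0\le h\le T}d\big(X(t+h),\Phi_h(X(t))\big)=0\quad\text{for all }T>0.\tag{11}$$
A continuous $X$ satisfying (11) is an *asymptotic pseudotrajectory*. The *limit set* $L(X)$ consists of the limits of the convergent sequences $X(t_k)$ with $t_k\to\infty$.

A *$(\delta,T)$-pseudo-orbit in $L$* from $a$ to $b$ is given by points $y_0,\dots,y_k\in L$, $k\ge1$, and times $t_i\ge T$ such that
$$d(y_0,a)<\delta,\qquad d(\Phi_{t_i}(y_i),y_{i+1})<\delta\quad(0\le i<k),\qquad y_k=b.$$
A nonempty compact set $L$ is *internally chain transitive* if $\Phi_t(L)=L$ for all $t\ge0$ and such pseudo-orbits exist for all $a,b\in L$ and $\delta,T>0$.

**Theorem 3.1** (Benaïm and Hirsch, 1996)

**(i)** *If an asymptotic pseudotrajectory $X$ has relatively compact image, then $L(X)$ is internally chain transitive.*

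**(ii)** *If $M$ is locally path connected, then every internally chain transitive set $L$ is the limit set of an asymptotic pseudotrajectory.*

**Proof** If $L$ is compact, then continuity of $\Phi$ and compactness of $[0,T]\times L$ give
$$\sup_{0\le h\le T}d(\Phi_h(x),\Phi_h(y))\to0\quad\text{as }d(x,y)\to0,\ x\in M,\ y\in L.\tag{12}$$
Suppose that $Y:\mathbb R_+\to L$ is any function with $d(X(t),Y(t))\to0$. Then $L(X)=L(Y)$, and by (12), $X$ satisfies (11) exactly when $Y$ does. We use this observation once in each direction.

(i) The set $L=L(X)$ is nonempty and compact, and $d(X(t),L)\to0$. Let $Y(t)$ be a point of $L$ nearest to $X(t)$, so that $Y$ satisfies (11).

Given $a,b\in L$ and $\delta,T>0$, choose $u_j\to\infty$ and $u_j'\ge u_j+T$ with $Y(u_j)\to a$ and $Y(u'_j)\to b$. Cut $[u_j,u'_j]$ into intervals with lengths in $[T,2T]$. For large $j$, the values of $Y$ at their endpoints, with the last one replaced by $b$, form a $(\delta,T)$-pseudo-orbit in $L$ from $a$ to $b$. Invariance follows from
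$$\Phi_T(a)=\lim_j Y(u_j+T)\in L,\qquad b=\lim_j\Phi_T(Y(u'_j-T))\in\Phi_T(L).$$

(ii) Take a sequence $\{a_j\}$ in $L$ which clusters at every point of $L$. Join $a_j$ to $a_{j+1}$ by a $(1/j,j)$-pseudo-orbit in $L$, delete its last point, and concatenate. We obtain points $y_i\in L$ clustering at every point of $L$, and times $t_i\ge1$ with $t_i\to\infty$. The points $z_i=\Phi_{t_{i-1}}(y_{i-1})$ satisfy $d(z_i,y_i)\to0$.

For each $\epsilon>0$, cover $L$ by path connected open sets of diameter less than $\epsilon$. By compactness, for all large $i$ one of these sets contains both $z_i$ and $y_i$. After discarding finitely many indices, we can therefore choose paths $c_i:[0,1]\to M$ from $z_i$ to $y_i$ whose diameters tend to $0$. With $\theta_i=t_0+\dots+t_{i-1}$, set
$$Y(\theta_i+u)=\Phi_u(y_i),\qquad X(\theta_i+u)=\Phi_u\big(c_i(\min(u,1))\big)\qquad(0\le u<t_i).$$
Then $Y$ takes values in $L$ and $L(Y)=L$. The function $X$ is continuous, and $d(X(t),Y(t))\to0$ by (12).

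For large $t$ the interval $(t,t+T]$ contains at most one $\theta_i$. So for $0\le h\le T$, the distance $d(Y(t+h),\Phi_h(Y(t)))$ is either $0$ or equal to $d(\Phi_u(y_i),\Phi_u(z_i))$ for some $u\le T$. By (12), $Y$ satisfies (11). Hence so does $X$, and $L(X)=L$. **QED**

**Remark 3.2** Part (i) is a condensed form of the known direct argument; compare Benaïm (1996) and Benaïm, Hofbauer and Sorin (2005). The nearest point projection also appears in Lemma 8.7 of the notes. Concatenating pseudo-orbits is the standard route to part (ii).

## References

Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34:437–472.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability*, 22:2133–2164.

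Benaïm, M. and Hirsch, M. W. (1995). Dynamics of Morse-Smale urn processes. *Ergodic Theory and Dynamical Systems*, 15:1005–1030.

Benaïm, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations*, 8:141–176.

Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges ? *Annales de l'IHP, Probabilités et Statistiques*, 32:395–427.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712.

Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001.

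Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Tarrès, P. (2000). Pièges répulsifs. *Comptes Rendus de l'Académie des Sciences, Série I*, 330:125–130.
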